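\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\TT}{^\top}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\heta}{\hat\eta}
\newcommand{\ts}{\tilde\sigma^2}
\newcommand{\sinc}{\mathrm{sinc}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Estimating the correlation in network disturbance models without bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator of the correlation parameter $\rho$ in the Network Disturbance Model is biased, and the existing corrections are approximate. We show that the bias can be removed exactly, using a single network, with unknown error variance and arbitrary covariates. Under a rank condition on the weight matrix, an invariant unbiased estimator exists for every design with $m$ columns if and only if the weight matrix has at least $m+1$ non-negative and at least $m+1$ non-positive real eigenvalues. For a broad class of networks, we construct an exactly unbiased estimator whose variance is within a factor $1+O(\cI^{-1/4})$ of the Cram\'er--Rao bound $1/\cI$. In the Network Effects Model, the same method makes the bias exponentially small.
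\end{abstract}

\noindent\textbf{Keywords:} Network disturbance, spatial error model, unbiased estimation, Cram\'er--Rao bound.

\medskip\noindent\textbf{MSC subject classification:} 62F10; 62J05, 62M30, 91D30

\section{Introduction}

A linear regression for data $y$ observed at the $n$ vertices of a network can allow for dependence between neighbours by taking
\begin{equation}\label{model}
 y = X\beta+\varepsilon,\qquad K_\rho\varepsilon=\nu,\qquad K_\rho:=I-\rho W .
\end{equation}
The $n\times m$ design matrix $X$ and the weight matrix $W$ are known, the components of $\nu$ are independent $\cN(0,\sigma^2)$ variables, and $\beta$, $\sigma^2$ and $\rho$ are unknown. This is the \emph{Network Disturbance Model} \cite{doreian,ord}, also called the spatial error model. The usual weights are $W=D^{-1}A$, where $A$ is the adjacency matrix of a graph and $D$ is the diagonal matrix of its degrees.

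In this model and its relatives, the maximum likelihood estimator (MLE) of $\rho$ can be badly biased, especially in dense networks \cite{mizruchi,smith}. Many remedies have been proposed. They include corrections based on higher order expansions \cite{baoullah,bao,yang,liuyang}, recentred scores \cite{yu,MH}, indirect inference \cite{KPR} and one-step restricted likelihood \cite{khan}; exact distribution theory for the MLE is given in \cite{HM}. These methods remove the leading terms of the bias, or make an estimating equation unbiased, but they do not make the estimator itself unbiased.

Barbour and Reinert \cite{BR} explained the bias of the MLE, and gave a Cram\'er--Rao lower bound for the variance of every unbiased estimator. They also proposed an estimator based on a quadratic form, whose simulated bias was small and whose variance was close to the bound. Their work raises two questions. Does an unbiased estimator of $\rho$ exist at all? If so, can it attain the bound? To our knowledge, neither has been answered before.

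In this paper, we answer both. Theorem~1, in Section~\ref{limit}, shows that existence is decided by counting the \emph{real} eigenvalues of $W$. For an undirected graph, the count is large enough whenever there are $m+1$ mutually non-adjacent vertices. For directed graphs it can fail, even when there is ample information about $\rho$. The estimator is constructed in Section~\ref{construction}. Theorem~2, in Section~\ref{efficient}, shows that it can be improved so as to attain the lower bound asymptotically, while remaining exactly unbiased. This covers connected graphs of bounded degree, and random graphs both sparse and dense. The Network Effects Model is treated in Section~\ref{effects}, the findings are summarized in Section~\ref{conclusion}, and three calculations are deferred to the Appendix.

Several earlier ideas enter the construction. Conditioning so as to expose independent observations is Besag's coding method \cite{besag}; we code with subspaces in place of sets of vertices, and find them by a pairing argument from the theory of higher rank numerical ranges \cite{CKZ}. The connection between Cauchy variables and harmonic functions is taken from \cite{mccullagh}. The last stage is a one-step estimator with sample splitting, as in \cite{bickel}, built on a quadratic form of the kind used in \cite{BR}. An analogous existence question, for instrumental variables with known error covariance, is studied in \cite{AA}.

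\section{Details of the model}\label{details}

We allow $W$ to be any real $n\times n$ matrix, and suppose that $X$ has rank $m$, where $0\le m<n$. Let $\Lambda$ be the largest open interval containing $0$ on which $K_\rho$ is invertible; for $W=D^{-1}A$, it contains $(-1,1)$. An estimator $T$ is \emph{unbiased} if $\ex T=\rho$ for all $\rho\in\Lambda$, all $\beta$ and all $\sigma>0$. It is \emph{invariant} if $T(cy+X\beta')=T(y)$ for all $c>0$ and $\beta'\in\re^m$, as are the MLE and the estimator of \cite{BR}. The distribution of an invariant estimator depends only on $\rho$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Eigenvalues are counted with algebraic multiplicity.

Let $Z_\rho:=WK_\rho^{-1}$, and let $Z^\circ_\rho:=\frac12(Z_\rho+Z_\rho\TT)-n^{-1}\Tr\{Z_\rho\}I$.

\head{Cram\'er--Rao lower bound.} Every unbiased estimator has variance at least $1/\cI_\rho$, where
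\begin{equation}\label{CR}
 \cI_\rho:=\Tr\{Z_\rho^2+Z_\rho Z_\rho\TT\}-\tfrac2n(\Tr\{Z_\rho\})^2=2\|Z_\rho^\circ\|_F^2 .
\end{equation}
This is the bound of \cite{BR}, with the usual adjustment for not knowing $\sigma$: the information matrix for $(\rho,\log\sigma)$ has off-diagonal entry $2\Tr\{Z_\rho\}$ and second diagonal entry $2n$, and $\beta$ is orthogonal to both parameters.

\medskip
For $\xi\in\re^3$, define $Q(\xi):=\xi_0Q_0+\xi_1Q_1+\xi_2Q_2$, where
\[
 Q_0:=I,\qquad Q_1:=-(W+W\TT),\qquad Q_2:=W\TT W.
\]
The precision matrix of $y$ is then $Q(\eta)$, with $\eta:=\sigma^{-2}(1,\rho,\rho^2)$. We use the following rank condition.

\head{Condition (R).} For each $\xi\neq0$, the matrix $Q(\xi)$ has rank at least $250(m+2)$.

\medskip
For symmetric $W$, this says that no two eigenvalues account for more than $n-250(m+2)$ dimensions. It is a stronger form of the familiar identification condition that $I$, $W$ and $W^2$ be linearly independent \cite{BDF}. The constant has not been optimized.

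A special case shows why real eigenvalues matter.

\head{Example 1.} Suppose that $W\TT$ has unit eigenvectors $w_+$ and $w_-$ that are orthogonal to the columns of $X$, with eigenvalues $\lambda_+>0>\lambda_-$. Write $w_+\TT w_-=\cos\psi$, with $0<\psi<\pi$. The ratio $w_+\TT y/w_-\TT y$ has a Cauchy distribution, namely harmonic measure for the upper half plane seen from $\vartheta:=e^{i\psi}(1-\rho\lambda_-)/(1-\rho\lambda_+)$. The function
\[
 h(x):=(x-e^{i\psi})/(\lambda_+x-\lambda_-e^{i\psi})
\]
is bounded and analytic in that half plane, and $h(\vartheta)=\rho$. Hence $\mathrm{Re}\,h(w_+\TT y/w_-\TT y)$ is unbiased.

\medskip
This estimator uses only two degrees of freedom, and a general design is not orthogonal to any eigenvector. We shall overcome both defects.

\section{A general limit to bias reduction}\label{limit}

\head{Theorem 1.} \emph{Suppose that (R) holds. Then an invariant unbiased estimator of $\rho$ exists for every design with $m$ columns if and only if $W$ has at least $m+1$ eigenvalues in $[0,\infty)$ and at least $m+1$ eigenvalues in $(-\infty,0]$. In that case, the estimator can be chosen to have finite variance for all $\rho\in\Lambda$.}

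\medskip
If the graph is undirected, $D^{-1}A$ is similar to the symmetric matrix $D^{-1/2}AD^{-1/2}$. Any $m+1$ mutually non-adjacent vertices give a zero principal submatrix, and the eigenvalue condition then follows by interlacing.

Sufficiency is proved in Section~\ref{construction}. Necessity does not require (R).

\head{Proof of necessity.} Suppose that $W$ has at most $m$ eigenvalues in $[0,\infty)$; the other case is symmetric. Let $S$ be the sum of their generalized eigenspaces, and let $X$ be any design whose columns span a space containing $S$. Let the $n'$ columns of $\Omega$ be an orthonormal basis of $S^\perp$. Then $\Omega\TT W=\bar W\Omega\TT$, where $\bar W:=\Omega\TT W\Omega$ has no eigenvalue in $[0,\infty)$.

An invariant estimator is a function $t(u)$ of the direction $u$ of $\Omega\TT y$, and we may take $\beta=0$, so that $\Omega\TT y=(I-\rho\bar W)^{-1}\Omega\TT\nu$. Its expectation is thus
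\[
 |\det(I-\rho\bar W)|\int t(u)\,|u-\rho\bar Wu|^{-n'}\,du,
\]
where $du$ is the uniform distribution on the unit sphere. If the expectation exists, then $t$ is integrable, and this expression is real analytic in $\rho$ throughout $\Lambda\cup[0,\infty)$. Since $\bar W$ is invertible, it also has a finite limit as $\rho\to\infty$. It therefore cannot equal $\rho$ on any interval. \qed

\head{Example 2.} Place the vertices on a circle, give weight $\frac12$ to each of the two successors of every vertex, and take $X=\bone$. The eigenvalues of $W$ are $e^{3i\theta/2}\cos(\theta/2)$, for $\theta=2\pi j/n$. Those of $Q(\xi)$ are values of a non-zero trigonometric polynomial of degree at most two, so that (R) holds for $n\ge754$. If $n$ is then a multiple of $6$, the real eigenvalues are $1,0,-\frac12,-\frac12$, and an invariant unbiased estimator exists. If $n$ is odd, the only non-negative eigenvalue is $1$, with eigenvector $\bone$, and none exists. In both cases, $\cI_\rho$ is of order $n$.

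\section{An unbiased estimator}\label{construction}

We first extract three independent normal samples from $y$. They yield unbiased estimators of certain bounded rational functions of $\rho$. The real eigenvalues are then used to pass from these functions to $\rho$ itself.

\subsection{Three independent samples}

Call a subspace $U$ \emph{flat}, with \emph{type} $\mu=(1,\mu_1,\mu_2)$, if $u\TT Q_ju=\mu_j|u|^2$ for all $u\in U$ and all $j$. Call $U$ and $U'$ \emph{separated} if $u\TT Q_ju'=0$ for all $u\in U$, $u'\in U'$ and all $j$.

\head{Lemma 1.} \emph{Suppose that $Q(\xi)$ has rank at least $N$ for each $\xi\ne0$, and that $E$ is a subspace of codimension at most $N/2-10l$. Then $E$ contains mutually separated flat subspaces $U_1,U_2,U_3$ of dimension $l$, whose types $\mu^{(1)},\mu^{(2)},\mu^{(3)}$ are linearly independent.}

\head{Proof.} Consider a quadratic form on a space of dimension $2h$, with orthonormal eigenvectors $e_1,\ldots,e_{2h}$ listed in order of their eigenvalues. For each $i\le h$, the plane spanned by $e_i$ and $e_{h+i}$ contains a unit vector at which the form equals the $h$-th eigenvalue. On the span of these $h$ vectors, the form is a multiple of $|u|^2$. Applying this to $Q_1$ and then to $Q_2$ shows that every space of dimension $4l$ contains a flat subspace of dimension $l$.

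Now choose the $U_i$ in turn. At each stage, take $\xi\ne0$ orthogonal to the types already obtained. The form $Q(\xi)$ is definite on a space of dimension at least $N/2$. Intersecting with $E$, and imposing the at most $6l$ linear conditions for separation, leaves at least $4l$ dimensions. A flat subspace of what remains has $\xi\TT\mu^{(i)}\ne0$, so its type is independent of the earlier ones. \qed

We always take $E$ to be orthogonal to the columns of $X$, $WX$, $W\TT X$ and $W\TT WX$. Let $U:=U_1+U_2+U_3$, let $y'$ be the projection of $y$ onto $U^\perp$, and set $q_i:=\eta\TT\mu^{(i)}>0$.

\head{Lemma 2.} \emph{There are statistics $\zeta_{ij}\sim\cN(0,1/q_i)$, for $1\le i\le3$ and $1\le j\le l-2$, that are independent of one another and of $y'$. When $y$ is replaced by $cy+X\beta'$, they are multiplied by $c$.}

\head{Proof.} Write $y=y'+u_1+u_2+u_3$, with $u_i\in U_i$. The exponent of the density of $y$ is $-\frac12$ times
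\[
 (y'-X\beta)\TT Q(\eta)(y'-X\beta)+\sum_{i=1}^3\bigl\{q_i|u_i|^2+2u_i\TT(\eta_1Q_1+\eta_2Q_2)y'\bigr\}.
\]
Given $y'$, the $u_i$ are thus independent and normal, with covariance $q_i^{-1}I$ on $U_i$. The mean of $u_i$ lies in the span of the projections of $Q_1y'$ and $Q_2y'$ onto $U_i$. This span is known, and is unchanged by the stated transformations. Choose $l-2$ orthonormal vectors in $U_i$ that are orthogonal to it, as measurable functions of the span alone, and let the $\zeta_{ij}$ be their inner products with $u_i$. \qed

A \emph{batch of size $b$} consists of $b$ previously unused variables from each of the three samples. For $b\ge5$, it gives the estimators
\begin{equation}\label{eta-hat}
 \hat q_i:=(b-2)\Big/\sum_j\zeta_{ij}^2,\qquad \heta:=M^{-1}\hat q,
\end{equation}
where $M$ has rows $\mu^{(1)},\mu^{(2)},\mu^{(3)}$. These are unbiased for $q_i$ and $\eta$, and have finite variance.

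\subsection{Estimating rational functions}

Relabel the samples so that $\mu:=\mu^{(1)}$ has the largest last coordinate; then $0<\mu_2\le\|W\|^2$. For a unit vector $u\in U_1$, the polynomial
\[
 \phi(\rho):=1+\mu_1\rho+\mu_2\rho^2=|K_\rho u|^2
\]
is non-negative on $\re$ and positive on $\Lambda$. We can therefore write $\phi(\rho)=|1-\rho z_0|^2$, with $z_0\neq0$ and $\mathrm{Im}\,z_0\ge0$. The first sample has variance $\tau^2:=\sigma^2/\phi(\rho)$.

If $\zeta$ is an unused variable from that sample, then $\heta_i\zeta^2$ is invariant, and is unbiased for $\rho^i/\phi$, for $i=0,1,2$. Let $d:=2m+2$. Products of $d$ independent factors of this kind, using batches of size $5$, give unbiased estimators $\hat f_j$ of $f_j:=\rho^j/\phi^d$, for $0\le j\le 2d$. Extend the map $f\mapsto\hat f$ linearly to the span $\cP$ of the $f_j$. Every $\hat f$ is invariant, is unbiased for $f$, and has finite variance. Together, they use at most $6d$ variables from each sample.

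A rational function belongs to $\cP$ if its denominator is $\phi^h$, for some $h\le d$, and its numerator has degree at most $2h$. In particular,
\begin{equation}\label{B-rule}
 \rho\{1-B(\rho)\}\in\cP\qquad\text{whenever $B\in\cP$ and $B(\infty)=1$.}
\end{equation}
It is thus enough to estimate $\rho B(\rho)$ for one such $B$.

\subsection{Proof of sufficiency in Theorem 1}\label{contour}

Choose subspaces $F_+$ and $F_-$ of dimension $m+1$ that are invariant under $W\TT$, and on which its eigenvalues lie in $[0,\infty)$ and $(-\infty,0]$, respectively. Each contains a unit vector $w_\pm$ with $X\TT w_\pm=0$. Require $E$ to be orthogonal to $w_\pm$ also, so that it has codimension at most $4m+2$. By (R), Lemma~1 applies with $l=12m+24$. The statistics $Y_\pm:=w_\pm\TT y$ are functions of $y'$, and so are independent of the three samples.

Suppressing the sign, we have $Y\sim\cN(0,\sigma^2v(\rho))$, where
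\[
 v(\rho):=|(K_\rho\TT)^{-1}w|^2=\frac{\Xi(\rho)}{\Pi(\rho)},\qquad \Pi(\rho):=\prod_i(1-\rho\lambda_i)^2 .
\]
The product is over the eigenvalues of $W\TT$ on $F$. By Cramer's rule, $\Xi$ is a non-negative polynomial of degree at most $2\dim F-2$, with $\Xi(0)=1$.

\head{Case 1: a zero eigenvalue is involved.} Suppose that, for one of the signs, $w$ has a non-zero component in the generalized null space of $W\TT$. The corresponding component of $(K_\rho\TT)^{-1}w$ is a non-zero polynomial, and the rest tends to zero as $\rho\to\infty$. Hence $2h:=\deg\Xi\ge\deg\Pi$. Choose $\gamma$ so that $B:=\gamma\Xi/\phi^h$ has $B(\infty)=1$. Both $f:=\rho(1-B)$ and $f':=\gamma\Pi/\phi^h$ belong to $\cP$. With $\heta$ from one further batch of size $5$, the estimator
\[
 T_0:=\hat f+Y^2\heta_1\hat f'
\]
is invariant, has finite variance, and has mean $\rho(1-B)+\rho vf'=\rho$.

\head{Case 2: no zero eigenvalue is involved.} If Case 1 does not apply, we can discard the generalized null space from $F_+$ and $F_-$. Their dimensions are then at most $m+1$, and their eigenvalues are strictly positive and strictly negative, respectively. For each sign, consider the polynomials
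\[
 \Psi_t:=t\,\Pi+(1-t)\,\phi\,\Xi,\qquad 0\le t\le1,
\]
which are positive on $\Lambda$.

We begin by estimating $\Pi/\Psi_t$. Take ten unused variables from the first sample. Let $\zeta$ be one of them, and let $x_1,x_2,x_3$ be the lengths of three vectors in $\re^3$ formed from the others. With $\sinc\,x:=x^{-1}\sin x$, define, for $t>0$,
\[
 L_t:=\zeta^2\int_0^\infty s\cos\bigl(s\sqrt{1-t}\,Y\bigr)\prod_{j=1}^3\sinc\bigl(s\sqrt{t/3}\,x_j\bigr)\,ds .
\]
This is an invariant statistic. By H\"older's inequality,
\begin{equation}\label{L-bound}
 |L_t|\le L^*/t,\qquad L^*:=3\zeta^2(x_1x_2x_3)^{-2/3}\int_0^\infty x\,|\sinc\,x|^3dx .
\end{equation}
The distribution of $L^*$ does not depend on the parameters, and it has finite variance, because $\ex x_j^{-4/3}<\infty$. Since $\ex\,\sinc(sx_j)=e^{-s^2\tau^2/2}$, Fubini's theorem gives
\begin{equation}\label{L-mean}
 \ex L_t=\frac{\tau^2}{(1-t)\sigma^2v+t\tau^2}=\frac{\Pi(\rho)}{\Psi_t(\rho)} .
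\end{equation}

Next, we follow one zero of $\Psi_t$ as $t$ varies. The following lemma is proved in Appendix~A.1. In it, and for the rest of this section, $c_0$ denotes constants that depend only on $m$ and on an upper bound for $\|W\|$.

\head{Lemma 3.} \emph{For each sign, there is a continuous path $z(t)$, $0\le t\le1$, in the closed upper half plane, leading from $z_0$ to an eigenvalue of $W\TT$ on $F$, such that}
\begin{enumerate}
\item[(a)] \emph{$\Psi_t(\rho)=|1-\rho z(t)|^2S_t(\rho)$, where $S_t$ is a polynomial of degree at most $2\dim F-2$, with coefficients bounded by $c_0$;}
\item[(b)] \emph{every real point of the path is a non-zero eigenvalue of $W$;}
\item[(c)] \emph{$|z(t)|\le c_0$ and $|z(t)-z_0|^d\le c_0t$.}
\end{enumerate}

The two paths join a positive point to a negative point, and avoid the origin. Together with their complex conjugates, they form a closed curve $\Gamma$ that winds once around the origin. By the maximum principle, $|g(0)|\le\max_\Gamma|g|$ for every polynomial $g$. The Hahn--Banach theorem thus gives a probability measure $\pi$ on $\Gamma$ such that $\int g\,d\pi=g(0)$ for all polynomials; harmonic measure is one choice. Take
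\[
 g(z):=\{(z-z_0)(z-\bar z_0)/\mu_2\}^d,
\]
so that $g(0)=1$, and $|g(z(t))|\le c_0\mu_2^{-d}\,t$ by (c). Expanding in powers of $\rho$ shows that $\int g(z)(1-\rho z)^{-1}\pi(dz)=1$ for small $\rho$. By (b), the left hand side is analytic on $\Lambda$. Taking real parts,
\begin{equation}\label{reproduce}
 \int\frac{\mathrm{Re}\{g(z)(1-\rho\bar z)\}}{|1-\rho z|^2}\,\pi(dz)=1,\qquad\rho\in\Lambda .
\end{equation}
The integrand is unchanged by conjugating $z$, and vanishes at $z_0$. We may therefore regard $\pi$ as a measure of mass at most one on the pairs $(\pm,t)$, $0<t\le1$, with $z=z_\pm(t)$.

Now let $d':=\dim F_++\dim F_-$, and choose $\gamma$ so that $B:=\gamma\Pi_+\Pi_-/\phi^{d'}$ has $B(\infty)=1$. Thus $\gamma=\mu_2^{d'}\prod\lambda_i^{-2}$, where the product is over both sets of eigenvalues. Define $f:=\rho(1-B)$ and
\[
 f_{\pm,t}(\rho):=\gamma\rho\,\mathrm{Re}\{g(z)(1-\rho\bar z)\}\,S_{\pm,t}(\rho)\,\Pi_\mp(\rho)/\phi(\rho)^{d'},\qquad z=z_\pm(t).
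\]
The numerator has degree at most $2d'$, so $f_{\pm,t}\in\cP$. The estimator is
\begin{equation}\label{T0}
 T_0:=\hat f+\int L_{\pm,t}\,\hat f_{\pm,t}\,d\pi .
\end{equation}
It is invariant, and uses at most $6d+10=l-2$ variables from each sample. The factor $t$ in the bound for $g$ cancels the factor $1/t$ in \eqref{L-bound}, giving
\begin{equation}\label{T0-bound}
 \|T_0\|_2\le c_0\Bigl(1+\prod\lambda_i^{-2}\Bigr)(1+\mu_2^{-d})\max_j\|\hat f_j\|_2<\infty .
\end{equation}
Finally, $L_{\pm,t}$ and $\hat f_{\pm,t}$ are independent. By \eqref{L-mean} and (a), the mean of their product is $\rho B(\rho)$ times the integrand in \eqref{reproduce}. Hence $\ex T_0=\rho(1-B)+\rho B=\rho$. \qed

\section{Attaining the lower bound}\label{efficient}

The variance of $T_0$ may be very large. We now reduce it by steps that leave the mean unchanged. Write
\[
 \omega:=\Tr\{WW\TT\},
\]
which is $\sum_i1/\deg(i)$ when $W=D^{-1}A$. For $\kappa\ge1$, $0<r\le1$ and a positive integer $N$, set $a:=(\omega/N)^{1/2}$, and consider the following conditions.
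\begin{enumerate}
\item[(C1)] $m\le\kappa$, $\omega\ge1$, $\|W\|\le\kappa$, and $\|K_\rho^{-1}\|\le\kappa$ for $|\rho|\le r$.
\item[(C2)] For each $\xi$, at least $N$ eigenvalues of $Q(\xi)$ have modulus at least $\kappa^{-1}|(\xi_0,a\xi_1,a^2\xi_2)|$.
\item[(C3)] $W$ has at least $m+1$ eigenvalues in each of $[e^{-\sqrt N},\infty)$ and $(-\infty,-e^{-\sqrt N}]$.
\end{enumerate}
Conditions (C2) and (C3) quantify the two conditions of Theorem~1. Nothing is assumed about the entries of $X$. Until the end of Section~\ref{proof2}, the constants $c>0$ and $N_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\kappa$.

\head{Theorem 2.} \emph{Suppose that (C1)--(C3) hold, with $N\ge N_0$. Then there is an invariant estimator $\hat\rho$ that is exactly unbiased on $\Lambda$, and for which, uniformly in $|\rho|\le r$,}
\begin{equation}\label{main}
 \frac1{\cI_\rho}\ \le\ \ex(\hat\rho-\rho)^2\ \le\ \frac{1+O(\omega^{-1/4})}{\cI_\rho},\qquad \cI_\rho\asymp\omega .
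\end{equation}
\emph{If $\omega\to\infty$, then $\cI_\rho^{1/2}(\hat\rho-\rho)$ converges in distribution to $\cN(0,1)$. Without (C3), there is still an invariant estimator satisfying the upper bound in \eqref{main}, whose bias on $[-r,r]$ is at most $\exp(-cN^{3/4})$ in modulus.}

\subsection{The estimator}

Let $\Theta$ be the span of the left and right singular vectors of $W$ whose singular values exceed $10a$. Then $\dim\Theta\le N/50$, and
\begin{equation}\label{small}
 |Wu|\le10a|u|\quad\text{and}\quad|W\TT u|\le10a|u|\qquad\text{for }u\perp\Theta .
\end{equation}
To the earlier conditions defining $E$, add that $u\perp\Theta$ and $Wu\perp\Theta$. The codimension of $E$ is at most $N/25+4m+2$, so Lemma~1 applies with
\[
 l:=\lfloor N\omega^{-1/4}/100\rfloor .
\]
In its proof, we work at each stage within the span of those eigenvectors of $Q(\xi)$ given by (C2) whose eigenvalues have the more frequent sign. Put $k:=\lfloor l/8\rfloor$.

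Besides $\heta$, a batch provides the \emph{pilot} estimates
\[
 \ts:=1/\max\{\heta_0,\ \hat q_1/(1+\kappa)^2\},\qquad \tilde\rho:=\text{the point of $[-r,r]$ nearest to }\ts\heta_1 .
\]
An \emph{update of size $b$} takes $\ts$ from one new batch of size $b$ and $\heta$ from another, and replaces an estimator $T$ by
\begin{equation}\label{update}
 T+\ts(\heta_1-T\heta_0).
\end{equation}

Let $V$ be the span of $U$, $WU$ and the columns of $X$ and $WX$, and let $P$ be the projection onto $V^\perp$. For $|s|\le r$, define
\[
 \tilde Z_s:=PZ_s^\circ P-\frac{\Tr\{PZ_s^\circ\}}{\Tr\{P\}}P,\qquad C_s:=\frac{\tilde Z_s}{2\|\tilde Z_s\|_F^2}.
\]
Thus $\tilde Z_s$ is the orthogonal projection of $Z_s$ onto the space of symmetric matrices $G$ with $\Tr\{G\}=0$ and $G=PGP$. In particular, $\Tr\{C_s\}=0$ and $\Tr\{C_sZ_s\}=\frac12$.

\head{Procedure:}
\begin{enumerate}
\item Calculate $T_0$ from \eqref{T0}, using the eigenvalues in (C3). If (C3) fails, take $T_0:=0$.
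\item Make $J:=\lfloor k/2b_0\rfloor$ updates of a constant size $b_0$, specified below, and then one update of size $k$. Call the result $T$.
\item From three new batches of size $k$, calculate $(\ts,\tilde\rho)$, $\heta$ and $\heta'$, respectively. With $\bar\eta:=\frac12(\heta+\heta')$, set
\end{enumerate}
\begin{equation}\label{final}
 \hat\rho:=T+\ts\bigl\{\bar\eta_1-T\bar\eta_0+(\heta_0y-\heta_1Wy)\TT C_{\tilde\rho}\,(\heta_0'y-\heta_1'Wy)\bigr\}.
\end{equation}
For large $N$, this uses at most $7k\le l-2$ variables from each sample. Every step is invariant.

\subsection{Proof of Theorem 2}\label{proof2}

By invariance, we may take $\sigma=1$ and $\beta=0$. Then $\heta_0$ has mean $1$, and $e:=\heta_1-\rho\heta_0$ has mean $0$.

\head{The mean.} An update replaces the error $T-\rho$ by
\begin{equation}\label{recursion}
 (1-\ts\heta_0)(T-\rho)+\ts e .
\end{equation}
Since $T$, $\ts$ and $\heta$ are independent, the bias is multiplied by $\ex(1-\ts\heta_0)$. In particular, an unbiased estimator remains unbiased.

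The last term of \eqref{final} involves $y$ directly only through $Py=Py'$ and $PWy=PWy'$, which are independent of all the batches. Given $y'$ and the pilot, its expectation is $\ts\nu\TT C_{\tilde\rho}\nu$. This has mean zero, because $P\nu=PK_\rho y'$ is independent of the pilot and $\Tr\{C_s\}=0$. All these expectations exist for every $\rho\in\Lambda$, since $\ts\le(1+\kappa)^2/\hat q_1$ has all moments and $C_s$ is bounded. Thus $\hat\rho$ is unbiased if $T_0$ is.

\head{The accuracy of a batch.} From now on, $|\rho|\le r$. Taking $\xi=(0,1,0)$ in (C2) gives $a\le2\kappa^2$. Hence $\omega=O(N)$ and $k\ge cN^{3/4}$; also $a^2\ge1/N$.

By \eqref{small}, the rescaled types $(1,\mu_1^{(i)}/a,\mu_2^{(i)}/a^2)$ are bounded. By (C2) and the construction, each is at distance at least $1/\kappa$ from the span of those chosen before it. The matrix with these rows therefore has determinant at least $\kappa^{-3}$ in modulus, and a bounded inverse. It follows that $\mu_2\ge ca^2$. Moreover, $\kappa^{-2}\le q_i\le(1+\kappa)^2$. For fixed $p$ and all large enough $b$, the moments of the chi-squared distribution give $\|\hat q_i-q_i\|_p=O(b^{-1/2})$, and so $\|\heta_j-\eta_j\|_p=O(a^{-j}b^{-1/2})$.

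Since $q_1/(1+\kappa)^2\le1$, we have $|1/\ts-1|\le|\heta_0-1|+|\hat q_1-q_1|$, and $\ts$ has bounded moments. Consequently,
\begin{equation}\label{batch}
\begin{split}
 \|\heta_0-1\|_p+\|\ts-1\|_p&=O(b^{-1/2}),\\
 \|e\|_p+\|\tilde\rho-\rho\|_p&=O(a^{-1}b^{-1/2}).
\end{split}
\end{equation}
Only finitely many values of $p$ are needed below.

\head{The accuracy of $T$.} Choose $b_0$ so that $\|1-\ts\heta_0\|_2\le\frac12$ for all updates of size $b\ge b_0$. Batches of size $5$ have $\|\heta_j\|_2=O(N)$, so that \eqref{T0-bound} and (C3) give $\|T_0\|_2\le\exp\{O(\sqrt N)\}$. By \eqref{recursion} and independence, the $L^2$ error after the first $J$ updates is at most
\[
 2^{-J}\|T_0-\rho\|_2+O(1/a)=O(1/a),
\]
because $J\ge cN^{3/4}$. After the update of size $k$, we thus have
\[
 \|T-\rho\|_2=O(a^{-1}k^{-1/2})=O(\delta),\qquad\text{where }\delta:=\omega^{-3/8}.
\]
If $T_0=0$, the same bound holds, and the final bias is at most $2^{-J}$ in modulus.

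\head{The final step.} It is shown in Appendix~A.2 that, for $|s|\le r$,
\begin{gather}
 \|\tilde Z_s\|_F^2\asymp\cI_s\asymp\omega,\qquad 0\le\cI_s-2\|\tilde Z_s\|_F^2=O(\omega^{3/4}),\label{loss}\\
 \|C_s-C_\rho\|_F=O(|s-\rho|\,\omega^{-1/2}).\label{lip}
\end{gather}
Write $Z:=Z_\rho$, and define
\[
 R_0:=\nu\TT C_{\tilde\rho}\nu,\qquad R_1:=\nu\TT C_{\tilde\rho}Z\nu,\qquad R_2:=\nu\TT Z\TT C_{\tilde\rho}Z\nu .
\]
Since $\heta_0y-\heta_1Wy=\heta_0\nu-eZ\nu$, equation \eqref{final} becomes
\begin{equation}\label{expand}
\begin{split}
 \hat\rho-\rho={}&(1-\ts\bar\eta_0)(T-\rho)+\ts\heta_0\heta_0'R_0\\
 &+\ts\bigl\{e(\tfrac12-\heta_0'R_1)+e'(\tfrac12-\heta_0R_1)+ee'R_2\bigr\}.
\end{split}
\end{equation}
The pair $(P\nu,PZ\nu)$ is a function of $y'$, so conditioning on $\tilde\rho$ does not change its distribution. For any fixed matrix $G$, we have $\|\nu\TT G\nu-\Tr\{G\}\|_p=O(\|G\|_F)$. Also $\|Z\|=O(1)$, $\|Z\|_F=O(\omega^{1/2})$ and $\|C_s\|_F=O(\omega^{-1/2})$. With \eqref{lip} and $\Tr\{C_\rho Z\}=\frac12$, this yields
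\begin{gather*}
 \|R_0\|_p=O(\omega^{-1/2}),\qquad\|R_0-\nu\TT C_\rho\nu\|_p=O(\delta\omega^{-1/2}),\\
 \|R_1-\tfrac12\|_p=O(\delta),\qquad\|R_2\|_p=O(1).
\end{gather*}
For $b=k$, all the bounds in \eqref{batch} are $O(\delta)$, and $\omega^{-1/2}\le\delta$. Using independence for the first term of \eqref{expand}, and H\"older's inequality for the others, we obtain
\[
 \|\hat\rho-\rho-\nu\TT C_\rho\nu\|_2=O(\delta^2)=O(\omega^{-3/4}).
\]
By \eqref{loss}, the quadratic form $\nu\TT C_\rho\nu$ has variance
\[
 2\|C_\rho\|_F^2=1/(2\|\tilde Z_\rho\|_F^2)=\cI_\rho^{-1}\{1+O(\omega^{-1/4})\}.
\]
This proves the upper bound in \eqref{main}, and the lower bound is \eqref{CR}. Finally, $\|C_\rho\|/\|C_\rho\|_F=O(\omega^{-1/2})$, so asymptotic normality follows from Lyapounov's theorem, after diagonalizing $C_\rho$. \qed

\subsection{Examples}\label{examples}

In the following examples, $W=D^{-1}A$ for an undirected graph, $m$ and $r<1$ are fixed, and $n$ is large. The design is arbitrary, and may depend on the graph. The details are in Appendix~A.3.

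\head{Example 3.} For connected graphs of uniformly bounded degree, such as lattices, (C1)--(C3) hold with $N\asymp\omega\asymp n$. Hence $\hat\rho$ is unbiased, and $\cI_\rho\var\hat\rho=1+O(n^{-1/4})$.

\head{Example 4.} Suppose that all degrees are within a constant factor of their average $\bar d$. Suppose also that the empirical distribution of the eigenvalues of $\bar d^{1/2}W$ converges weakly, to a limit with at least three points in its support. Then (C1)--(C3) hold with $N\asymp n$, and $\cI_\rho\var\hat\rho=1+O\{(\bar d/n)^{1/4}\}$. By the semicircle law \cite{TVW}, this applies, with probability tending to one, to $G(n,p)$ when $np/\log n\to\infty$ and $p$ is bounded away from $1$.

\head{Example 5.} For $G(n,p)$ with fixed $0<p<1$, the quantity $\omega$ is bounded, and Example~4 only gives the variance up to a constant factor. If the design contains the column $\bone$, however, Theorem~2 can be applied to the centred data. With probability tending to one, it gives an exactly unbiased invariant estimator with
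\[
 \var\hat\rho=\frac p{2(1-p)}+o(1),\qquad|\rho|\le r,
\]
and no invariant unbiased estimator does asymptotically better. Thus, although the variability described in \cite{BR} cannot be avoided in these graphs, all of the bias can.

\section{Network effects models}\label{effects}

In the \emph{Network Effects Model} $K_\rho y=X\beta+\nu$ of \cite{doreian}, the mean of $y$ also depends on $\rho$. Part of the argument carries over.

\head{Theorem 3.} \emph{In the network effects model, suppose that (C1) and (C2) hold, with $N\ge N_0$. Then there is an estimator, whose distribution does not depend on $\beta$ or $\sigma$, such that}
\[
 |\ex\hat\rho-\rho|\le e^{-cN}\quad\text{and}\quad\ex(\hat\rho-\rho)^2=O(1/\omega),\qquad|\rho|\le r,
\]
\emph{with constants depending only on $\kappa$. It can be made exactly unbiased if the columns of $X$ are orthogonal either to a null vector of $W\TT$, or to two eigenvectors of $W\TT$ whose eigenvalues are real, of opposite signs, and of modulus at least $e^{-\sqrt N}$.}

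\head{Proof.} The exponent of the density is now $-|K_\rho y-X\beta|^2/2\sigma^2$. Since $X\TT K_\rho u=0$ for $u\in E$, the conditional distribution of $(u_1,u_2,u_3)$ in Lemma~2 is unchanged. Take $l:=\lfloor N/100\rfloor$, start from $T_0=0$, and stop after Step~2 of the procedure. Now $k\asymp J\asymp N$. As in Section~\ref{proof2}, the bias is at most $2^{-J}$, and the $L^2$ error is $O(a^{-1}k^{-1/2})=O(\omega^{-1/2})$.

If $w$ is an eigenvector of $W\TT$ with $X\TT w=0$, then $w\TT y$ has the same distribution in the two models. Under the additional assumption, we can therefore start from the unbiased estimator of Section~\ref{contour}, with each subspace $F$ spanned by one eigenvector. In the case of a null vector, this is just $T_0=Y^2\heta_1$. In both cases, $\|T_0\|_2\le\exp\{O(\sqrt N)\}$, and the same error bound follows. \qed

A suitable null vector exists for every design if $W$ has rank less than $n-m$. The estimator ignores the information about $\rho$ in the mean of $y$, and we do not claim that it is efficient. Whether exact unbiasedness is possible for general designs in this model remains open.

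\section{Conclusion}\label{conclusion}

Subject to a rank condition, the real eigenvalues of the weight matrix determine whether $\rho$ has an invariant unbiased estimator for every design in the network disturbance model. For undirected graphs, the requirement is very weak. Under quantitative forms of the same conditions, exact unbiasedness costs nothing to first order, so that the Cram\'er--Rao bound is asymptotically the least variance that an unbiased estimator can actually achieve. When the eigenvalue condition fails, the bias can still be made smaller than any power of $N$.

These results describe what is possible, and the procedure has not been tuned for small networks. Its constants are large, it can take values outside $\Lambda$, and its exact unbiasedness relies on normal errors. Averaging over the arbitrary choices of subspaces and batches preserves the mean and cannot increase the variance, and would be a natural first step towards a practical version.

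\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma 3}

Let $h:=2\dim F\le d$, and define $\Psi_t^*(z):=z^h\Psi_t(1/z)$. This polynomial has degree $h$, and is monic because $\Psi_t(0)=1$. Computing $\Xi$ in an orthonormal basis of $F$ shows that the coefficients of $\Psi^*_t$ are bounded by $c_0$, and hence so are its roots.

The roots of a continuous family of monic polynomials, indexed by a real interval, can be labelled continuously \cite[Chapter~II, Theorem~5.2]{kato}. Follow a root that starts at the root $z_0$ of $\Psi_0^*$, and replace it by its conjugate whenever its imaginary part is negative. This defines $z(t)$. The path ends at a root of $\Psi_1^*(z)=\prod_i(z-\lambda_i)^2$.

Since $\Psi_t^*\ge0$ on $\re$, its real roots have even multiplicity. Thus $(z-z(t))(z-\overline{z(t)})$ divides $\Psi_t^*$, and the quotient is monic with bounded roots, which proves (a).

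For $t>0$, a real root of $\Psi_t^*=t\Psi_1^*+(1-t)\Psi_0^*$ must be a root of $\Psi_1^*$, because both terms are non-negative. If $z_0$ is real, then $\phi(1/z_0)=0$, so that $Wu=z_0u$ for $u\in U_1$. This proves (b).

For $s\le t$, we have $|\Psi_0^*(z(s))|=s|\Psi_1^*(z(s))-\Psi_0^*(z(s))|\le c_0t$. The connected set $z([0,t])$ is therefore covered by $h$ discs of radius $(c_0t)^{1/h}$, centred at the roots of $\Psi_0^*$. Its diameter is at most $2h(c_0t)^{1/h}$, and (c) follows. \qed

\subsection{The information lost by projection}

We prove \eqref{loss} and \eqref{lip}. Note that $\dim V\le6l+2m\le N/4\le n/4$ for large $N$. Since $\tilde Z_s$ is also the projection of $Z^\circ_s$,
\[
 2\|\tilde Z_s\|_F^2\le\cI_s\le2\|Z_s\|_F^2\le2\kappa^2\omega .
\]
For the lower bound, write $\tilde Z_s=PGP$, where $G:=\frac12(Z_s+Z_s\TT)-\theta I$ for some real $\theta$. Because $Z_sK_s=W$,
\[
 2K_s\TT GK_s=-Q_1-2sQ_2-2\theta(Q_0+sQ_1+s^2Q_2)=Q(\xi),
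\]
where $\xi_1=s\xi_0-1$. Hence $|\xi_0|+|\xi_1|\ge1$, and, by (C2) and $a=O(1)$, the matrix $Q(\xi)$ has $N$ singular values of size at least $ca$. It differs from $2K_s\TT\tilde Z_sK_s$ by a matrix of rank at most $2\dim V\le N/2$. At least $N/2$ such singular values survive, and so $\|\tilde Z_s\|_F^2\ge cNa^2=c\omega$.

Next, since $\Tr\{Z_s^\circ\}=0$, the Cauchy--Schwarz inequality gives
\[
 \|Z_s^\circ\|_F^2-\|\tilde Z_s\|_F^2=\|Z_s^\circ-PZ_s^\circ P\|_F^2+\frac{(\Tr\{(I-P)Z_s^\circ\})^2}{\Tr\{P\}}\le3\|Z_s^\circ(I-P)\|_F^2 .
\]
We have $Z_s=K_s^{-1}W$, $Z_s\TT=(K_s\TT)^{-1}W\TT$ and $n^{-1}|\Tr\{Z_s\}|\le\kappa(\omega/n)^{1/2}\le\kappa a$. By \eqref{small}, therefore, $|Z_s^\circ u|=O(a)$ for every unit vector $u\in U+WU$. Extend an orthonormal basis of $U+WU$ to one of $V$, by adding at most $2m$ vectors. This shows that
\[
 \|Z_s^\circ(I-P)\|_F^2=O(la^2+m)=O(\omega^{3/4}),
\]
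completing the proof of \eqref{loss}.

Finally, $Z_s-Z_\rho=(s-\rho)Z_sZ_\rho$, so that $\|\tilde Z_s-\tilde Z_\rho\|_F=O(|s-\rho|\omega^{1/2})$. The bound \eqref{lip} follows from the identity
\[
 2\|C_s-C_\rho\|_F=\|\tilde Z_s-\tilde Z_\rho\|_F\big/\bigl(\|\tilde Z_s\|_F\|\tilde Z_\rho\|_F\bigr).
\]

\subsection{Details of the examples}

The matrix $D^{1/2}WD^{-1/2}$ is symmetric, with eigenvalues in $[-1,1]$ that sum to zero. Hence (C1) holds whenever the ratio of the largest degree to the smallest is bounded.

\head{Example 3.} Let $\Delta$ bound the degrees. If $n>\Delta+1$, each vertex $i$ starts a path $i,j,j'$ in which $i$ and $j'$ are not adjacent. The entries of $Q(\xi)$ at $(i,j')$, $(i,j)$ and $(i,i)$ form a triangular linear system in $\xi_2,\xi_1,\xi_0$. Its coefficients are bounded, and those on the diagonal have modulus at least $\Delta^{-2}$. One of the three entries thus has modulus at least $c|\xi|$. Choose $cn$ such paths, at mutual distance at least three. The corresponding principal submatrix of $Q(\xi)$ is block diagonal, and has $cn$ singular values of size at least $c|\xi|$. So therefore does $Q(\xi)$, which gives (C2) with $a\asymp1$.

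Since $\Tr\{W^2\}\ge n/\Delta$, the positive eigenvalues have sum at least $n/2\Delta$. The $(m+1)$-st largest is therefore at least $1/2\Delta-m/n$. The same argument applies to the negative eigenvalues, giving (C3).

\head{Example 4.} Write $G:=\bar d^{1/2}W$. Its eigenvalue distribution has mean zero and bounded second moment. The limit thus has mean zero, and puts mass on both sides of zero, which gives (C3).

Let $x_1,x_2,x_3$ be distinct points of its support, and fix a small $\epsilon>0$. The eigenvectors of $G$ with eigenvalues within $\epsilon$ of $x_i$ span a space of dimension at least $c(\epsilon)n$. For unit vectors $u$ in this space, $|Gu-x_iu|=O(\epsilon)$, since the degree ratio is bounded. Hence, for $|\xi|=1$,
\[
 \xi_0|u|^2-2\xi_1u\TT Gu+\xi_2|Gu|^2=\xi_0-2\xi_1x_i+\xi_2x_i^2+O(\epsilon).
\]
For at least one $i$, the leading term is bounded away from zero, uniformly in $\xi$. The minimax principle now gives (C2), with $N\asymp n$ and $a\asymp\bar d^{-1/2}$.

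\head{Example 5.} Let the columns of $\Omega$ be an orthonormal basis of $\bone^\perp$, and let $\bar W:=\Omega\TT W\Omega$. Since $W\bone=\bone$, the data $\Omega\TT y$ follow the model \eqref{model} with weight matrix $\bar W$ and $m-1$ covariates. Every invariant estimator is a function of these data.

With probability tending to one, all degrees are $np\{1+o(1)\}$, and $\|A-p\bone\bone\TT\|=O(n^{1/2})$, by \cite{FK}. Hence $\|\bar W\|=O(n^{-1/2})$. Furthermore,
\[
 \Tr\{\bar W^2\}=\Tr\{W^2\}-1\quad\text{and}\quad\Tr\{\bar W\bar W\TT\}=\omega-n^{-1}|W\TT\bone|^2
\]
both tend to $p^{-1}-1$, and $\Tr\{\bar W\}=-1$. The information \eqref{CR} in the reduced model thus tends to $2(1-p)/p$, uniformly in $|\rho|\le r$.

Now apply Theorem~2 to the weight matrix $n^{1/2}\bar W$, with parameter $n^{-1/2}\rho$. This matrix has bounded norm, and its value of $\omega$ is of order $n$, so (C1) holds on a fixed interval around zero. Conditions (C2) and (C3) are inherited from Example~4, because the reduction removes one eigenvalue, and changes the forms $Q(\xi)$ only by a restriction of codimension one and a term of rank one. The variance is therefore within a factor $1+O(n^{-1/4})$ of the lower bound for the reduced model.

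\end{document}
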